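\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Binary Hopfield networks with optimal-order information rate\\ in one pass and in two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hopfield network stores patterns as fixed points and removes noise from them by updating its neurons in turn. Fiete, Schwab and Tran showed that when each of $n$ neurons is flipped with probability $\epsilon<1/2$, one pass through the neurons suffices for exact recall at an information rate of order $1/\log n$. Later networks reach a constant rate, but at low noise and by iterative decoding. In this work we determine the order of the best rate for every number of passes. For one pass it is $\log\log n/\log n$. Weights in $\{0,1\}$ attain this order, no choice of weights exceeds it, and our best leading constants agree as $\epsilon\to1/2$. For two passes the rate jumps to within a universal constant factor of the Shannon capacity, at every $\epsilon\in(0,1/2)$, and the factor tends to one as $\epsilon\to1/2$. The two-pass networks have symmetric pairwise weights and no spurious fixed points. Thus two passes are necessary and sufficient for a Hopfield network to be a good code.
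\end{abstract}

\section{Introduction}

A memory built from unreliable neurons should hold much information, return it accurately, and return it quickly. The Hopfield network \cite{Hopfield} is a simple setting in which to ask whether these demands are compatible. Its fixed points are the words of a code and its dynamic is the decoder. Every neuron that helps to decode is charged to the information rate, and every such neuron is exposed to the noise. If each neuron is flipped independently with probability $\epsilon$, Shannon's converse \cite{Shannon} limits the rate to $C(\epsilon)=1-h(\epsilon)$, where $h$ is the binary entropy. That bound takes no account of time.

Networks that learn random patterns by the outer-product rule recall only about $n/\log n$ of them exactly \cite{MPRV}. Structured patterns do much better. The clique networks of Hillar and Tran \cite{HT} tolerate every $\epsilon<1/2$ at a rate of order $1/\sqrt n$. Fiete, Schwab and Tran \cite{FST} obtained order $1/\log n$ from disjoint clusters that hold one bit each. Their theorem is our starting point: for every $\epsilon<1/2$, each fixed point is restored with probability tending to one by a \emph{single} pass through the neurons.

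The strongest later result that we know of is due to Chaudhuri and Fiete \cite{CF}. Building on expander codes \cite{SS}, they constructed Hopfield networks of constant rate that correct a constant fraction of errors. The fraction is small, being set by the expansion of a graph, and the errors are removed iteratively, with no guarantee of a bounded number of passes. Exponentially many memories also occur in models with higher-order interactions \cite{Dem} or analog units \cite{Chandra,KKL}, which lie outside the binary pairwise setting considered here.

In this work we show how the rate depends on the number of passes. First, the theorem of \cite{FST} holds at a rate larger by a factor of order $\log\log n$, with purely excitatory weights (Theorem~\ref{thm:one}). Second, this order is optimal for one pass, even with arbitrary asymmetric weights (Theorem~\ref{thm:converse}). In particular, no network of constant rate, including that of \cite{CF}, can recall in one pass. Third, two passes suffice for a constant rate at every noise level (Theorem~\ref{thm:two}). For any $\delta>0$, the number of neurons per stored bit is at most
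\[
\frac{1+\delta}{C(\epsilon)}+A_\delta ,
\]
where $A_\delta$ does not depend on $\epsilon$. No code, with any decoder, can use asymptotically fewer than $1/C(\epsilon)$.

\section{Background}

We use the model of \cite{FST}. A \emph{linear network} has $n$ neurons with states in $\{0,1\}$, real weights $w_{ij}$ and thresholds $\theta_i$. Updating neuron $i$ sets
\begin{equation}\label{eq:dyn}
x_i\leftarrow\begin{cases}1&\text{if }\sum_j w_{ij}x_j>\theta_i,\\0&\text{otherwise.}\end{cases}
\end{equation}
A \emph{pass} updates the neurons $1,\dots,n$ in this order, each one seeing the latest states of the others.

\emph{Hopfield networks as codes.} A Hopfield network is a linear network with $w_{ij}=w_{ji}$ and $w_{ii}=0$. A \emph{code} of a network is a set $\mathcal C$ of its fixed points, and its \emph{information rate} is $n^{-1}\log|\mathcal C|$. Start from $x\in\mathcal C$, flip each of the $n$ neurons independently with probability $\epsilon$, and run $t$ passes. The \emph{$t$-pass error} is the maximum over $x\in\mathcal C$ of the probability that the result differs from $x$ in any neuron.

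\emph{Threshold circuits.} A threshold circuit is a sequence of gates, each of which outputs $1$ if an affine form in the inputs and earlier gates is positive, and $0$ otherwise. Its size is its number of gates. Fan-in and weights are unrestricted. Since the inputs are binary, any gate can be written with integer weights and a threshold in $\mathbb Z+\frac12$.

\emph{Notation.} We write $\log$ for the logarithm to base $2$. The noise level $\epsilon\in(0,1/2)$ is fixed as $n\to\infty$, and
\[
\rho=1-2\epsilon,\qquad \psi(n)=\frac{\log\ln n}{\ln n}.
\]

\section{One-pass networks with information rate $\log\log n/\log n$}\label{sec:one}

The clusters of \cite{FST} use about $\log n$ neurons to keep two patterns apart. The same number of neurons can keep nearly $\log n$ patterns apart, at the price of one extra neuron for each pattern. These extra neurons act as in the threshold Hamming network of Meilijson, Ruppin and Sipper \cite{MRS}. Products of small modules with one active unit each are also used in \cite{Chandra}.

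Let $M=2^b$ be the largest power of two that is at most $\ln n/\ln\ln n$, and let $L$ be a multiple of $M$. A cluster consists of $M-1$ \emph{selectors}, indexed by the nonzero $a\in\F_2^b$, followed in the update order by $L$ \emph{pattern neurons}. Give the pattern neurons labels $g(j)\in\F_2^b$, using each label $L/M$ times, and put
\[
H_a=\{j: a\cdot g(j)=1\}.
\]
Then $|H_a|=L/2$, and $|H_a\cap H_{a'}|=L/4$ for $a\ne a'$. All connections join a selector to a pattern neuron. Pattern neurons have threshold $1/2$. The network consists of $\lfloor n/(L+M-1)\rfloor$ disjoint clusters, and any remaining neurons are isolated, with threshold $1/2$.

\medskip\noindent\textbf{The excitatory model.} Let $L$ be the least multiple of $M$ with $\rho^2L\ge16\ln n$. Selector $a$ is joined with weight $1$ to each neuron of $H_a$, and has threshold $(\frac12+\frac\rho4)\frac L2$. The code is the set of all fixed points.

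\medskip\noindent\textbf{The signed model.} Let $L$ be the least multiple of $M$ with $\rho^2L\ge8\ln n$. Selector $a$ is joined with weight $1$ to $H_a$ and with weight $-1$ to the other pattern neurons of its cluster. Its threshold is $\rho L/4$. The code consists of the states in which the firing neurons of each cluster are one selector $a$ and the set $H_a$.

\begin{thm}\label{thm:one}
For every $\epsilon\in(0,1/2)$, both models have one-pass error tending to $0$. The information rate is $(\rho^2/16+o(1))\psi(n)$ for the excitatory model and $(\rho^2/8+o(1))\psi(n)$ for the signed model.
\end{thm}

\begin{proof}
Consider a fixed point of an excitatory cluster, and let $S$ be its set of firing selectors. The firing pattern neurons form the set $\bigcup_{a\in S}H_a$. If $S$ contains distinct $a,a'$, this set covers all of $H_c$ for $c\in\{a,a',a+a'\}$, and at least three quarters of every other $H_c$. Since $\frac12+\frac\rho4<\frac34$, every selector then fires. So $S$ is empty, a singleton, or everything. In each of these cases $H_a$ fires entirely for $a\in S$, and at most half of it fires for $a\notin S$. Hence the cluster has exactly these $M+1$ fixed points.

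After the noise, the expected firing fraction of $H_a$ is $\frac12+\frac\rho2$ for $a\in S$, and at most $\frac12$ otherwise. By Hoeffding's inequality, a selector is updated incorrectly with probability at most $\exp(-\rho^2L/16)\le1/n$.

In a codeword of the signed model, a firing selector has input $L/2$ and the others have input $0$, so the codeword is a fixed point. After the noise these inputs have means $\rho L/2$ and $0$. Each is a sum of $L$ independent terms with range of length one. A selector therefore errs with probability at most $\exp(-\rho^2L/8)\le 1/n$.

In either model there are at most $nM/L=o(n)$ selectors, so with probability $1-o(1)$ all are updated correctly. The pattern neurons see only the selectors and are then correct too. The rate is $(1+o(1))(\log M)/L$, and $\log M\sim\log\ln n$.
\end{proof}

\section{The limit of one pass}

\begin{thm}\label{thm:converse}
For every $\epsilon\in(0,1/2)$ there are constants $\delta_0>0$ and $\kappa<\infty$ with the following property. Every code of a linear network on $n$ neurons with one-pass error at most $\delta_0$ has information rate at most $(\kappa+o(1))\psi(n)$. For $\epsilon\ge1/3$ one may take
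\[
\kappa=\frac{\rho^2}{8(1-4\rho^2)}.
\]
\end{thm}

Asymmetric weights and self-connections are allowed. Thus Theorem~\ref{thm:one} has the optimal order at every noise level, and the constant of the signed model is optimal up to a factor that tends to one as $\epsilon\to1/2$.

If every neuron had to be right with probability about $1-1/n$, each would separate the codewords by a margin of order $\sqrt{\log n}$, and a variance count would bound the rate. However, errors at different neurons may be strongly correlated, so many neurons may have small margins. We show that a few directions account for all the small margins, in the spirit of Sudakov's minoration. The position of the codeword along those directions can be revealed at negligible cost. Comparing the entropy revealed with the variance removed is a familiar device; see, for example, \cite{Eldan}.

\subsection{Proof of the upper bound}

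Write states as vectors in $\{\pm1\}^n$. For $z\in[-1,1]^n$, let $P_z$ be the product measure on $\{\pm1\}^n$ with mean $z$. The noisy version $y$ of a codeword $x$ has law $P_{\rho x}$.

Each neuron is updated only once. So the pass returns $x$ exactly when, for every $i$, neuron $i$ takes the value $x_i$ in the state $(x_{<i},y_{\ge i})$. Raise the thresholds slightly, without changing the dynamic, so that no state gives a tie. There are then vectors $u_i\in\mathbb R^n$, independent of $x$, and numbers $t_i(x_{<i})$ such that the pass succeeds exactly on
\[
G_x=\{y:\ x_i\,(\ip{u_i}{y}-t_i(x_{<i}))>0\text{ for all }i\}.
\]

Fix $\eta\in(0,1)$, and set $\tau=\min(\rho,\epsilon)$ and
\[
\Gamma=\frac1{2(1-(\rho+\tau)^2)}+\mathbf 1_{\rho>\epsilon}\frac{\ln(1/\epsilon)}{\epsilon^2},\qquad
r^2=\frac{(1-\eta)\ln n}{\Gamma},\qquad
m=\mathbf 1_{\rho>\epsilon}\Big\lfloor\frac{r^2}{\epsilon^2}\Big\rfloor,\qquad
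d=\Big\lceil\frac n{\ln^5n}\Big\rceil .
\]
Note that $\rho+\tau\le1-\epsilon$. Implied constants in this section depend only on $\epsilon$ and $\eta$.

\medskip\noindent\textbf{Flagging a codeword.} Given $x$, go through $i=1,\dots,n$, maintaining a set $A$ of coordinates and a list $\mathcal L$ of vectors, both initially empty. Break all ties by fixed rules that do not depend on $x$. Step $i$ is as follows, with $u=u_i$.
\begin{enumerate}
\item Let $J$ consist of the $m$ coordinates outside $A$ with the largest $|u_j|$, or of all coordinates outside $A$ if fewer remain.
\item Let $v$ maximize $\ip uv$ over the compact set
\[
V=\{v:\ v=0\text{ on }A\cup J,\ \ \|v\|_2\le r,\ \ \|v\|_\infty\le\tau,\ \ |\ip v{v'}|\le3\text{ for all }v'\in\mathcal L\}.
\]
\item Put $z_j=-x_i\operatorname{sgn}(u_j)$ for $j\in J$, where $\operatorname{sgn}0=1$, and $z_j=\rho x_j-x_iv_j$ for $j\notin J$.
\item If $x_i(\ip uz-t_i(x_{<i}))\le0$, \emph{flag} the step. In that case append $v$ to $\mathcal L$, and add to $A$ the set $J$ and every $j$ with $|v_j|>1/(m+1)$.
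\end{enumerate}
A flag says that a small shift in the mean of the noise defeats neuron $i$. Each flag adds at most $m+r^2(m+1)^2=O(\log^3n)$ coordinates to $A$. At all times,
\begin{equation}\label{eq:small}
|v'_j|\le\frac1{m+1}\qquad(v'\in\mathcal L,\ j\notin A).
\end{equation}

\begin{lem}\label{lem:flags}
There is $\delta_0>0$, depending only on $\epsilon$, such that for large $n$ every $x$ with $P_{\rho x}(G_x^c)\le\delta_0$ has fewer than $d$ flags.
\end{lem}

\begin{proof}
Suppose that $x$ has at least $d$ flags, and let $z^1,\dots,z^d$ be the vectors $z$ of the first $d$. Put $P=P_{\rho x}$, $Q_p=P_{z^p}$, $w^p=z^p-\rho x$ and
\[
\Lambda_p(y)=\frac{Q_p(y)}{P(y)}=\prod_j\Big(1+\frac{w^p_j(y_j-\rho x_j)}{1-\rho^2}\Big).
\]
We need three facts.

(a) \emph{$Q_p(G_x^c)\ge\epsilon/16$.} Let $i$ be the flagged step and let $Z=-x_i\ip{u_i}{y-z^p}$. The pass fails whenever $Z\ge0$. Under $Q_p$, the variables $y_j-z^p_j$ are independent, centered and bounded by $2$. Each is either identically zero or has variance at least $\epsilon$. Hence $\E Z^4\le(4/\epsilon)(\E Z^2)^2$. If $Z$ vanishes identically there is nothing to prove. Otherwise the H\"older and Cauchy--Schwarz inequalities give
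\[
\frac\epsilon4\,\E Z^2\le\frac{(\E Z^2)^3}{\E Z^4}\le(\E|Z|)^2=4(\E Z^+)^2\le4\,\E Z^2\;Q_p(Z>0).
\]

(b) \emph{$Q_p(\Lambda_p>d)=O(1/\ln n)$.} Under $Q_p$, the variable $\ln\Lambda_p$ is a sum of independent terms. A coordinate in $J$ contributes a constant, at most $\ln(1/\epsilon)$. Any other coordinate contributes a term of absolute value at most $|v_j|/\epsilon$, whose mean is the relative entropy between two signs with means $z^p_j$ and $\rho x_j$. As a function of the first mean $s$, this relative entropy has second derivative $1/(1-s^2)$. It is therefore at most $v_j^2/(2(1-(\rho+\tau)^2))$. So $\ln\Lambda_p$ has mean at most $\Gamma r^2=(1-\eta)\ln n$ and variance at most $r^2/\epsilon^2$. Since $\ln d\sim\ln n$, Chebyshev's inequality gives the claim.

(c) \emph{$\E_P\Lambda_p\Lambda_q\le e^{5/(1-\rho^2)}$ for $p<q$.} Let $(J,v)$ and $(J',v')$ belong to the flags $p$ and $q$. The vector $w^q$ vanishes on $J$, is bounded by $2$ on $J'$, and equals $\pm v'$ off $J'$. By \eqref{eq:small} and the definition of $V$,
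\[
|\ip{w^p}{w^q}|\le|\ip v{v'}|+2\sum_{j\in J'}|v_j|\le5.
\]
Now $\E_P\Lambda_p\Lambda_q=\prod_j(1+w^p_jw^q_j/(1-\rho^2))$. The factors are nonnegative, so the inequality $1+s\le e^s$ gives the claim.

Let $f=d^{-1}\sum_p\Lambda_p\mathbf 1_{\Lambda_p\le d}$. The diagonal terms contribute at most $1$ to $\E_Pf^2$, so (c) gives $\E_Pf^2\le1+e^{5/(1-\rho^2)}$. By (a) and (b), $\E_P[f\mathbf 1_{G_x^c}]\ge\epsilon/32$ for large $n$. By Cauchy--Schwarz,
\[
P(G_x^c)\ge\frac{(\epsilon/32)^2}{1+e^{5/(1-\rho^2)}}.
\]
Take $\delta_0$ to be half of the right-hand side.
\end{proof}

\noindent\textbf{Revealing a codeword.} Let $X$ be uniform on a code $\mathcal C$ with one-pass error at most $\delta_0$. Let $T_i$ record whether step $i$ of $X$ is flagged. If it is, let $T_i$ also record $X_i$, the integer $\lfloor\ip vX\rfloor$, and the values of $X$ on the coordinates added to $A$. Reveal $T_1,X_1,T_2,X_2,\dots$ in this order. Write $\mathcal H_i$ for the history up to and including $T_i$, and put $q_i=\mathbb P(X_i=1\mid\mathcal H_i)$. The objects $A,\mathcal L,J,v$ and $t_i$ of step $i$ are determined by what was revealed before that step.

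\begin{lem}\label{lem:gap}
Fix a history $\mathcal H_i$ with $0<q_i<1$, and let $\mu^\pm=\E[X\mid\mathcal H_i,X_i=\pm1]$. Then $\|\mu^+-\mu^-\|_2>2r/\rho$.
\end{lem}

\begin{proof}
Step $i$ is not flagged, since $X_i$ is undetermined. So every codeword $x$ with this history satisfies
\[
x_i\Big(\rho\sum_{j\notin J}u_jx_j-t_i\Big)>\sum_{j\in J}|u_j|+\ip uv .
\]
Average this separately over $x_i=1$ and over $x_i=-1$, and add the results. With $a=\rho(\mu^+-\mu^-)/2$ we obtain
\begin{equation}\label{eq:sep}
\sum_{j\notin J}u_ja_j>\sum_{j\in J}|u_j|+\ip uv .
\end{equation}
We have $\|a\|_\infty\le\rho$. Because of what the history has revealed, $a$ vanishes on $A$ and $|\ip a{v'}|\le1$ for all $v'\in\mathcal L$.

Suppose that $\|a\|_2\le r$, and let $B=\{j\notin J:|a_j|>\tau\}$. If $\rho\le\epsilon$ then $B$ is empty, and otherwise $|B|\le r^2/\epsilon^2$. In both cases $|B|\le m$. Since $B$ is disjoint from $A\cup J$, the choice of $J$ gives $\sum_{j\in B}u_ja_j\le\sum_{j\in J}|u_j|$.

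Let $\bar a$ be $a$ with the coordinates in $J\cup B$ set to zero. By \eqref{eq:small}, $|\ip{\bar a}{v'}|\le1+2m/(m+1)\le3$ for all $v'\in\mathcal L$. Thus $\bar a\in V$, and so $\ip u{\bar a}\le\ip uv$. Adding the two bounds contradicts \eqref{eq:sep}.
\end{proof}

We can now bound the entropy of $X$. The conditional mean of $X$ is a martingale as the information is revealed. Its increments are orthogonal, so their expected squared norms sum to at most $\E\|X\|_2^2=n$. Given $\mathcal H_i$, the increment due to $X_i$ has expected squared norm $q_i(1-q_i)\|\mu^+-\mu^-\|_2^2$. By Lemma~\ref{lem:gap},
\[
\frac1n\sum_i\E\,q_i(1-q_i)\le\nu:=\frac{\rho^2}{4r^2}=\frac{\rho^2\Gamma}{4(1-\eta)\ln n}.
\]
For $s=q(1-q)$ we have
\[
h(q)-s\log\frac1s=q^2\log\frac1q+(1-q)^2\log\frac1{1-q}\le2s\log e .
\]
The function $s\log(e^2/s)$ is concave and increasing on $[0,1]$. Jensen's inequality therefore gives $\sum_iH(X_i\mid\mathcal H_i)\le n\nu\log(e^2/\nu)$.

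By Lemma~\ref{lem:flags}, the probabilities of a flag at the $n$ steps sum to at most $d$. Given the past, a flagged $T_i$ is described by $O(\log^3n)$ bits. So the conditional entropies of the $T_i$ sum to at most $nh(d/n)+O(d\log^3n)=O(n/\log^2n)$. By the chain rule,
\[
\frac{\log|\mathcal C|}n\le\nu\log\frac{e^2}\nu+O\Big(\frac1{\log^2n}\Big)=\Big(\frac{\rho^2\Gamma}{4(1-\eta)}+o(1)\Big)\psi(n).
\]
Since $\eta$ is arbitrary and $\delta_0$ does not depend on it, the theorem holds with $\kappa=\rho^2\Gamma/4$. For $\epsilon\ge1/3$ we have $\rho\le\epsilon$, so $\Gamma=1/(2(1-4\rho^2))$. \qed

\section{Two-pass networks with constant information rate}

With a second pass, a neuron may spend its first update on a value that depends on the noise. This is enough to remove the obstruction of Theorem~\ref{thm:converse}.

\begin{thm}\label{thm:two}
For every $\delta>0$ there is a constant $A_\delta$ with the following property. For every $\epsilon\in(0,1/2)$ and all sufficiently large $n$, there is a Hopfield network on $n$ neurons with exactly $2^k$ fixed points, where
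\[
\frac nk\le\frac{1+\delta}{C(\epsilon)}+A_\delta ,
\]
and the code of all its fixed points has two-pass error $\exp(-\Omega(n^{1/4}))$.
\end{thm}

The rate is thus at least $C(\epsilon)/(1+\delta+A_\delta C(\epsilon))$. Taking $\delta=1$ gives the fraction $1/(2+A_1)$ of capacity at every noise level. Since $C(\epsilon)\to0$ as $\epsilon\to1/2$, the attainable fraction tends to one in that limit.

The proof has three parts. We first embed any encoder and decoder in a Hopfield network that recalls in two passes. The embedding spends one neuron for each gate, so we next construct a code of rate near one that is decoded with a linear number of gates. Finally, we concatenate this code with the patterns of Section~\ref{sec:one}.

\subsection{From circuits to Hopfield networks}

Grading the weights so that symmetric connections behave as directed wires is a standard device, as is gating a symmetric network by strongly coupled control units \cite{Parberry,SOA}. Here information must travel around a loop, from the stored word to the message and back, and every neuron starts in a noisy state. We let the noise itself signal the first pass, and erase the stored word as soon as it has been read.

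\begin{lem}\label{lem:embed}
Let $\mathsf E$ be a threshold circuit with $k$ inputs. Let $\mathsf D$ be a threshold circuit that reads the outputs of $\mathsf E$ and has $k$ outputs. In both circuits the outputs are distinct gates. Suppose that for every $w\in\{0,1\}^k$, the circuit $\mathsf D$ returns $w$ with probability at least $1-p$ when the bits of $\mathsf E(w)$ are flipped independently with probability $\epsilon$. Then for every $s\ge1$ there is a Hopfield network on $n=|\mathsf E|+|\mathsf D|+2k+s+1$ neurons with exactly $2^k$ fixed points, whose two-pass error is at most $p+(1-\epsilon)^s$.
\end{lem}

\begin{proof}
Take \emph{register} neurons $r_1,\dots,r_k$. For each $i$ take a gate $r_i'$ that copies $r_i$, with weight $1$ and threshold $1/2$, and let $\mathsf E$ read these copies. Call the copies together with the gates of $\mathsf E$ the \emph{encoder}, and call the gates of $\mathsf D$ the \emph{decoder}. Add a wire of weight $1$ from the $i$th output of $\mathsf D$ to $r_i$, and give $r_i$ the threshold $1/2$.

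Write every gate with integer weights and a threshold in $\mathbb Z+\frac12$. Go through the decoder and then the encoder, each in reverse order. Multiply the incoming weights and the threshold of each gate by a positive integer larger than twice the total absolute weight of its outgoing wires. Now make every wire a symmetric connection. The outgoing wires of a gate are too weak to affect it. So when a gate is updated, it computes its original function of the current states of its predecessors. The neuron $r_i$ computes the OR of $r'_i$ and the $i$th output of $\mathsf D$.

Let $W$ exceed the sum of the absolute values of all weights and thresholds so far. Add a \emph{controller}, joined with weight $-W$ to the register and the encoder, and with weight $W$ to the decoder. Raise the decoder's thresholds by $W$. When the controller fires, the decoder behaves as before, while register and encoder neurons update to $0$. When it is silent, the register and encoder behave as before, while decoder neurons update to $0$.

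Finally add $s$ \emph{sentinels}, each with threshold $8nW$ and joined only to the controller, with weight $4nW$. Give the controller the threshold $2nW$. A sentinel always updates to $0$. The controller updates to $1$ exactly when some sentinel fires. Number the neurons in the order
\[
\text{controller, register, decoder, encoder, sentinels,}
\]
keeping the order of the gates within each circuit, with the copies first in the encoder.

At a fixed point the sentinels are silent, hence so is the controller, and hence so is the decoder. The encoder holds the values that it computes from the register. Conversely, this describes a fixed point for each register content $w\in\{0,1\}^k$.

Apply noise to this fixed point. Except with probability $p+(1-\epsilon)^s$, some sentinel fires and $\mathsf D$ maps the noisy outputs of the encoder to $w$. In the first pass the controller fires, the register is cleared, and the decoder computes $w$ from the encoder outputs, which have not yet been updated. The encoder and the sentinels are then cleared. In the second pass the controller turns off. Since every $r_i'$ is $0$, the register copies $w$ from the decoder. The decoder is then cleared, the encoder is evaluated on $w$, and the sentinels stay silent. This is the original fixed point.
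\end{proof}

\subsection{Decoding with a linear number of gates}

Expander codes are decoded in linear sequential time, but their standard decoding circuits have size of order $N\log N$ \cite{SS,Spielman}. In Lemma~\ref{lem:embed} that would bring the rate back to $1/\log n$. We instead keep the remaining errors in a sketch that shrinks as they are corrected. Locating isolated errors by hashing and bit tests is standard in sparse recovery \cite{BGIKS}. To update the sketch without writing out $N$ corrected bits in every round, we use a low-rank approximation of the identity matrix (compare \cite{Alon}) and then round.

\begin{lem}\label{lem:checks}
For every $\beta\in(0,1)$ there is $\alpha>0$ such that the following holds for all large $N$. There is a map $\sigma:\{0,1\}^N\to\{0,1\}^{\lfloor\beta N\rfloor}$, computed by at most $N$ threshold gates, and a threshold circuit of size at most $4N$ that returns $x$ from $(y,\sigma(x))$ whenever $x$ and $y$ differ in at most $\alpha N$ places.
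\end{lem}

\begin{proof}
By padding with zeros, it suffices to treat $N$ a power of two, using at most $\beta N/2$ check bits, one gate for each, and at most $2N$ decoding gates.

Call a quantity \emph{available} if it equals a fixed affine form in the inputs and the gates built so far. Linear combinations of available quantities cost no gates. Suppose that an available quantity is at distance less than $1/2$ from an integer $z\in[0,2^b)$. Then $b$ gates compute the binary digits of $z$ by binary search, most significant first, as in \cite{FST}, and $z$ becomes available. Signed integers are handled by adding a constant. The product of $z$ with a bit costs $O(b)$ more gates, and testing whether an available quantity is zero costs $O(1)$.

Put
\[
\gamma=2^{-384}/6,\qquad \gamma_\ell=2^{-\ell}\gamma,\qquad \Delta_\ell=4/\gamma_\ell,\qquad D_\ell=\Delta_1\cdots\Delta_\ell .
\]
Let $K_0=1$, let $K_1$ be a large power of two depending only on $\beta$, and let $K_{\ell+1}=K_\ell^8$ for $\ell\ge1$. Since $\log K_\ell=8^{\ell-1}\log K_1$, we may assume that $K_\ell\ge\max(D_\ell^{100},\,9\cdot2^{\Delta_\ell})$ for all $\ell\ge1$. Let $\ell^*$ be the largest $\ell$ with $K_\ell^3\le N$, and take $N$ large enough that $\ell^*\ge2$. All implied constants in this proof are absolute.

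\emph{Step 1: nested partitions.} Let $1\le\ell\le\ell^*$, $m=N/K_{\ell-1}$ and $a=K_\ell/K_{\ell-1}$. We claim that there are $\Delta_\ell$ partitions of $\{1,\dots,m\}$ into groups of size $a$ such that every set of size $s\le N/K_\ell^3$ meets at least $(1-\gamma_\ell)s$ groups in one of them.

Choose the partitions independently and uniformly. Fix a set of size $s\ge1$ and put $u=s/m\le K_\ell^{-2}$. Place its elements one at a time. Each lands in an already occupied group with conditional probability at most $sa/m\le\sqrt u$. So one partition fails with probability at most $2^su^{\gamma_\ell s/2}$, and all fail with probability at most $(2^{\Delta_\ell}u^2)^s$. There are at most $(e/u)^s$ sets of size $s$, and $e2^{\Delta_\ell}u\le1/3$. As $\sum_{s\ge1}3^{-s}<1$, the claim follows.

The partition of level $0$ divides $\{1,\dots,N\}$ into singletons. To form a partition of level $\ell$, number the parts of a partition of level $\ell-1$ and merge them by one of the $\Delta_\ell$ partitions above. This gives $D_\ell$ partitions of level $\ell$, whose parts we call \emph{buckets}. Each bucket has $K_\ell$ elements. Applying the claim at successive levels, and using $\sum_\ell\gamma_\ell\le\gamma$, we find that
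\begin{equation}\label{eq:expand}
\text{a set of size $s\le N/K_\ell^3$ meets at least $(1-\gamma)s$ buckets of some partition of level $\ell$.}
\end{equation}

Label the elements of each bucket of level $\ell$ bijectively by strings of $\log K_\ell$ bits. Do so by appending to an element's label at level $\ell-1$ the index of its sub-bucket. For $v\in\mathbb R^N$, the \emph{sketch} $F_\ell v$ lists, for every bucket of every partition of level $\ell$, the total of $v$ over the bucket and $\log K_\ell$ \emph{bit sums}. The $i$th bit sum runs over the elements whose $i$th label bit is $1$. The matrix $F_\ell$ has $D_\ell(N/K_\ell)(1+\log K_\ell)$ rows, each a $0/1$ vector with at most $K_\ell$ ones. Every row of $F_{\ell+1}$ is a sum of rows of $F_\ell$.

Let $\sigma(x)$ consist of the binary digits of $F_1x$. Its length is at most $D_1(N/K_1)(1+\log K_1)^2$, which is at most $\beta N/2$ for large $K_1$.

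\emph{Step 2: the decoding rounds.} Let $\alpha=K_2^{-3}$ and $v_0=y-x$. Round $t=0,1,\dots$ defines an integer vector $c_t$, and we put $v_{t+1}=v_t-c_t$. We maintain
\begin{equation}\label{eq:inv}
|\supp v_t|\le\alpha2^{-384t}N,\qquad\|v_t\|_\infty\le2^t .
\end{equation}
Round $t$ is run whenever $\alpha2^{-384t}N\ge1$. After the last round the remainder is zero, so $x=y-\sum_tc_t$.

The \emph{level} of round $t$ is the largest $\ell\le\ell^*-1$ with $\alpha2^{-384t}\le K_{\ell+1}^{-3}$. It is at least $1$, does not decrease with $t$, and does not depend on the input. Write $K=K_\ell$. We have $\alpha2^{-384t}>K_{\ell+2}^{-3}=K^{-192}$. This follows from maximality if $\ell<\ell^*-1$, and from $1/N>K_{\ell^*+1}^{-3}$ otherwise. Hence
\begin{equation}\label{eq:mag}
2^t\le K^{1/2},
\end{equation}
and at most $\log K_\ell$ rounds have level $\ell$.

In round $t$, choose the first partition of level $\ell+1$ that maximizes the number of buckets on which $v_t$ has a nonzero total. A bucket of this partition whose total $z$ satisfies $0<|z|\le2^t$ \emph{proposes} the value $z$ at one of its elements. That element is the one whose label has ones exactly at the nonzero bit sums. The vector $c_t$ consists of the proposals, with zeros elsewhere.

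Let $s=|\supp v_t|$. By \eqref{eq:expand}, some partition of level $\ell+1$ has at least $(1-2\gamma)s$ buckets containing exactly one point of the support. Their totals are nonzero, so the support meets at least $(1-2\gamma)s$ buckets of the chosen partition. Therefore at most $2\gamma s$ of those buckets contain several points of the support, and together they contain at most $4\gamma s$ such points. A bucket with one point of the support is corrected exactly, and a bucket with none proposes nothing. Thus $|\supp v_{t+1}|\le6\gamma s$. Also $\|v_{t+1}\|_\infty\le2^{t+1}$, which proves \eqref{eq:inv}.

\emph{Step 3: the gates.} We arrange that $F_\ell v_t$ is available at the start of round $t$, where $\ell$ is its level. Then $F_{\ell+1}v_t$ is available too. Initially $F_1v_0=F_1y-F_1x$ is available. To continue, it suffices to make $F_\ell c_t$ available in round $t$.

Testing the totals and bit sums, and extracting the digits of the totals, takes $O(\log K)$ gates for each bucket of level $\ell+1$. Choosing the partition takes $O(D_{\ell+1}^2)$ more.

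Such a bucket has $K^8$ elements. Identify their labels $\F_2$-linearly with the plane $\F_q^2$, where $q=K^4$, and fix $K^2$ directions in the plane. There are $K^6$ lines in these directions. Give a line the value $z$ if its bucket belongs to the chosen partition and proposes $z$ at a point of the line, and the value $0$ otherwise. In each direction, the index of the line through the proposed point is an $\F_2$-linear function of the label, so it costs $O(\log^2K)$ gates. One AND gate and one product then make the value of a line available. This uses $O(K^6\log K)$ gates per bucket.

Let $\tilde c_t(j)$ be $K^{-2}$ times the sum of the values of all these lines through $j$, over all buckets of level $\ell+1$ that contain $j$. The vector $\tilde c_t$ is available at no further cost. A proposed point lies on $K^2$ lines of its bucket, and any other point of that bucket lies on at most one of them. By \eqref{eq:mag},
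\begin{equation}\label{eq:approx}
\|\tilde c_t-c_t\|_\infty\le2^tK^{-2}\le K^{-3/2}.
\end{equation}
It follows that $\|F_\ell\tilde c_t-F_\ell c_t\|_\infty\le K^{-1/2}<1/2$. The entries of $F_\ell c_t$ are integers of absolute value at most $K^2$. Rounding makes them available with $O(\log K)$ gates each.

Since $D_\ell\le D_{\ell+1}\le K^{0.08}$ and $N\ge K^{24}$, the round uses
\[
O\Big(D_{\ell+1}^2+D_{\ell+1}\frac N{K^8}\,K^6\log K+D_\ell\frac NK\log^2K\Big)=O(NK^{-1/2})
\]
gates. All rounds together use $O(N\sum_{\ell\ge1} K_\ell^{-1/2}\log K_\ell)$ gates, which is at most $N$ for large $K_1$. By \eqref{eq:approx}, the available vector $y-\sum_t\tilde c_t$ differs from $x$ by at most $\sum_{\ell\ge1} K_\ell^{-3/2}\log K_\ell<1/2$ in each coordinate. A last layer of $N$ gates outputs $x$.
\end{proof}

\subsection{Proof of the two-pass theorem}

We protect the check bits recursively, following Spielman \cite{Spielman}. We then concatenate \cite{Forney} with orthogonal signals, the classical way to approach capacity at high noise.

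Choose $\eta>0$ and $\beta\in(0,1)$ with $(1+\eta)^3/(1-\beta)\le1+\delta$, and take $\alpha$ from Lemma~\ref{lem:checks}. Choose $M=2^b$ with $M^{-\eta}+M^{-\eta^2}\le\alpha/4$. These constants depend only on $\delta$. Let $L$ be the least multiple of $M$ with $\rho^2L\ge2(1+\eta)^3\ln M$.

\emph{The inner code.} Take labels $g(1),\dots,g(L)$ as in Section~\ref{sec:one}, and encode a symbol $a\in\F_2^b$ by the bits $a\cdot g(j)$. This takes $M$ AND gates and $L$ OR gates. Written with signs, the $M$ words $\chi_a$ are orthogonal. Given a noisy word $y$, use $M$ gates to test whether $\ip{\chi_a}y>\rho L/(1+\eta)$, and $b$ OR gates to output the symbol that passes. The correlation has mean $\rho L$ for the true symbol and mean $0$ for the others. By Hoeffding's inequality, the true symbol fails with probability at most $M^{-\eta^2}$, and each other symbol passes with probability at most $M^{-1-\eta}$. So the output is wrong with probability at most $\alpha/4$.

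\emph{The encoder.} Given $w^0\in\{0,1\}^k$, form $w^{i+1}=\sigma(w^i)$, stopping at the first string $w^I$ of length at most $\sqrt k$. Then $I=O(\log k)$, and the strings have total length at most $k/(1-\beta)$. For $i<I$, cut $w^i$ into $b$-bit symbols, padding the last one, and output their inner codewords. Output each bit of $w^I$ on $2\lceil k^{1/4}\rceil+1$ separate gates.

\emph{The decoder.} Majority gates recover $w^I$ except with probability $\exp(-\Omega(k^{1/4}))$. The inner decoders err independently. Hence, except with probability $\exp(-\Omega(\sqrt k))$, at most a fraction $\alpha/2$ of the symbols of each $w^i$ with $i<I$ are wrong. Then at most a fraction $\alpha$ of its bits are wrong. Lemma~\ref{lem:checks} now recovers $w^{I-1},\dots,w^0$ in turn.

Apply Lemma~\ref{lem:embed} with $\lceil\sqrt k\rceil$ sentinels. The two-pass error is $\exp(-\Omega(k^{1/4}))$. We have $L\le2(1+\eta)^3b\ln2/\rho^2+M$. So for large $k$ the number of neurons is at most
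\[
\frac{(L+2M+b)\,k}{b(1-\beta)}+\frac{5k}{1-\beta}+2k+o(k)\le Qk,\qquad Q=(1+\delta)\frac{2\ln2}{\rho^2}+A',
\]
where $A'$ depends only on $\delta$. Given a large $n$, take $k=\lfloor n/Q\rfloor$ and use the spare neurons as further sentinels. Then $n/k\le Q+1$. Finally,
\[
C(\epsilon)=\frac1{\ln2}\sum_{j\ge1}\frac{\rho^{2j}}{2j(2j-1)}\le\frac{\rho^2}{2\ln2\,(1-\rho^2)},
\]
so $2\ln2/\rho^2\le1/C(\epsilon)+2\ln2$. The theorem follows with $A_\delta=A'+1+2(1+\delta)\ln2$. \qed

\section{Discussion}

Our constructions use the prescribed update order of the model, whereas the voter clusters of \cite{FST} work in any order. The upper bound applies to every fixed order, since the neurons can be renumbered. As in \cite{FST}, the noise corrupts the initial state and the updates themselves are exact.

The one-pass networks are explicit, have weights of magnitude one, and have degree $O(\log n)$. Their advantage over voter clusters grows slowly, so it is an asymptotic one. The two-pass networks are much less plausible as biology. Their weights grow rapidly with $n$, their partitions are obtained by a random choice, and the constant $A_\delta$ is very large. They also need the noise to flip a sentinel, so, unlike the networks of \cite{CF}, they give no guarantee against adversarial errors. It would be interesting to obtain a constant rate in two passes with bounded weights.

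Two constants remain undetermined at a fixed noise level. We do not know the exact coefficient of $\psi(n)$ for one pass, and we do not know whether two passes reach $C(\epsilon)$ itself.

\section{Summary}

Under independent noise of any level $\epsilon\in(0,1/2)$, the best information rate of a binary Hopfield network that recalls in one pass is of order $\log\log n/\log n$. This improves the rate $1/\log n$ of \cite{FST} by the largest possible order. With two passes, networks without spurious fixed points attain a universal fraction of the Shannon capacity, and that fraction tends to one at high noise. Further passes can improve the rate by at most a constant factor.

\end{document}
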